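# Collapse in Any Direction? The Full Spectrum of Models Trained on Accumulating Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is refit forever on accumulating real and synthetic data, can it lose a direction of variation? Kazdan et al. (2024) proved that the expected variance of a univariate Gaussian shrinks only by the factor $\sin(\pi/\sqrt n)/(\pi/\sqrt n)$, where $n$ data are added per iteration. We determine the whole covariance spectrum along the sample path, in every dimension.

(a) The sine formula is the first case of an exact formula for all principal minors. It holds for every generator that reproduces the fitted mean and covariance.

(b) For arbitrary real data and light-tailed generators, with high probability every eigenvalue at every iteration is within relative error $n^{-1/4}\operatorname{polylog} n$ of the corresponding root of an explicit polynomial. No direction changes its variance by more than a constant factor, and we find the sharp factors.

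(c) When the dimension is proportional to $n$, we compute the limiting Gaussian test loss. Accumulation inflates the excess loss by strictly more than the fixed-dimensional constant $\pi^2/6$, and by strictly less than $2$.

## 1 Introduction

Generative models are increasingly trained on data that earlier models produced. If each generation's output replaces the training set, fitted covariances tend to zero (Shumailov et al., 2024). If the output accumulates alongside the real data, the error can stay bounded (Gerstgrasser et al., 2024). Theorem 1 of Kazdan et al. (2024) makes this exact for a univariate Gaussian:

$$
\mathbb E\sigma_t^2\to\sigma_0^2\,\frac{\sin(\pi/\sqrt n)}{\pi/\sqrt n},\qquad
\mathbb E(\mu_t-\mu_0)^2\to\sigma_0^2\Big(1-\frac{\sin(\pi/\sqrt n)}{\pi/\sqrt n}\Big).\tag{1}
$$

Later work gives the multivariate version of (1) (Qiao et al., 2026), Frobenius-norm error bounds (Turgeman and Tirer, 2026), and guarantees for regular parametric models (Dey and Donoho, 2024; Barzilai and Shamir, 2025). Appendix A reviews these results.

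However, a covariance can have a healthy expectation and still be nearly singular in a random direction, and test loss depends on its inverse. When the dimension is comparable to $n$, the results above determine neither the smallest eigenvalue nor the test loss. We determine both. Our contributions are:

1. We extend (1) to minors of every order and to every moment-matching generator (Theorem 1).
2. We locate every eigenvalue at all iterations simultaneously, with no restriction on the ambient dimension or the condition number. This is our main result (Theorem 2).
3. We deduce the limiting spectrum, its edges and the test loss in high dimensions (Theorems 3 and 4).

## 2 Model Collapse Beyond the Expected Variance

Fix $n\ge2$. Iteration $1$ supplies real data $X_{1,1},\dots,X_{n,1}\in\mathbb R^d$. Each iteration $t\ge2$ adds synthetic data $X_{1,t},\dots,X_{n,t}$. The *accumulate* workflow fits

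$$
\mu_t=\frac1{nt}\sum_{j\le t}\sum_{i\le n}X_{i,j},\qquad
\Sigma_t=\frac1{nt}\sum_{j\le t}\sum_{i\le n}(X_{i,j}-\mu_t)(X_{i,j}-\mu_t)^\top .
$$

The divisor $nt$ is the one under which (1) is proved.

A generator is *moment-matching* if, given all earlier data, each synthetic $X_{i,t}$ has mean $\mu_{t-1}$ and covariance $\Sigma_{t-1}$. Its law may otherwise depend arbitrarily on the past. Sampling from $\mathcal N(\mu_{t-1},\Sigma_{t-1})$ is one example. The fits then converge almost surely to a limit $(\mu_\infty,\Sigma_\infty)$; see Appendix B.1.

We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues and $e_k$ for their elementary symmetric polynomials.

### 2.1 Model Collapse in Expected Volumes

*Where does the sine come from?* For $m\le n$, let $ny_{m,1},\dots,ny_{m,m}$ be the zeros of the Laguerre polynomial $L_m^{(n-m)}$. They are all positive.

**Theorem 1.** *Let the real data be i.i.d. with mean $\mu_0$ and covariance $\Sigma_0$, and let the generator be moment-matching. For $1\le k<n$ and every $k\times d$ matrix $A$,*

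$$
\mathbb E\det(A\Sigma_tA^\top)=\det(A\Sigma_0A^\top)\prod_{i=1}^{k+1}\frac{\Gamma(t+y_{k+1,i})}{t!\,\Gamma(y_{k+1,i})}
\;\xrightarrow{t\to\infty}\;\frac{\det(A\Sigma_0A^\top)}{\prod_{i=1}^{k+1}\Gamma(y_{k+1,i})}.
$$

*Moreover, $\mathbb E(\mu_t-\mu_0)(\mu_t-\mu_0)^\top=\Sigma_0-\mathbb E\Sigma_t$.*

The proof is in Appendix B.1. For $k=1$ we have $y_{2,i}=1\pm n^{-1/2}$, and Euler's reflection formula gives (1).

Such formulas cannot by themselves exclude collapse. Suppose the generator outputs $\mu_{t-1}$ with probability $1-t^{-2}$, and otherwise samples from $\mathcal N(\mu_{t-1},t^2\Sigma_{t-1})$. It is moment-matching, so (1) holds. Yet by Borel–Cantelli, $t\Sigma_t$ is eventually constant, so $\Sigma_t\to0$ almost surely. A pathwise result needs a tail condition.

### 2.2 Model Collapse in Individual Eigenvalues

Now fix **any** $n$ real data, not all equal, in any dimension. Synthetic data stay in their affine span, so we work in that span. Thus $1\le d\le n-1$ and $t\Sigma_t\succeq\Sigma_1\succ0$.

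Put $p=24\log n$. We assume there is $K\ge1$ such that, for each synthetic datum, the vector $z=\big(1,\Sigma_{t-1}^{-1/2}(X_{i,t}-\mu_{t-1})\big)$ satisfies

$$
\mathbb E\big[\,|z^\top Bz-\operatorname{tr}B|^p\mid\text{past}\big]^{1/p}\le K\|B\|_F\quad\text{for all symmetric }B.\tag{2}
$$

The Gaussian generator has $K=\sqrt2\,p$, by hypercontractivity. Independent, uniformly sub-Gaussian whitened coordinates give $K=O(\log n)$, by the Hanson–Wright and Hoeffding inequalities.

For $0\le m\le n$, define

$$
c_m(t)=\prod_{i=1}^m\frac{\Gamma(t+y_{m,i})}{t!\,\Gamma(1+y_{m,i})},\qquad c_m(\infty)=\prod_{i=1}^m\frac1{\Gamma(1+y_{m,i})},
$$

and let

$$
R_t(x)=\sum_{k=0}^d(-x)^{d-k}\,c_{k+1}(t)\,e_k(\Sigma_1).
$$

**Theorem 2 (main theorem).** *The polynomial $R_t$ has positive roots $\rho_1(t)\ge\dots\ge\rho_d(t)$. There is an absolute constant $C_0$ with the following property. Suppose the generator is moment-matching and satisfies (2), and*

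$$
\varepsilon:=C_0K\,\frac{d^{1/4}\log^{3/2}n}{\sqrt n}\le1 .
$$

*Then, with probability at least $1-n^{-5}$,*

$$
e^{-\varepsilon}\le\frac{\lambda_k(\Sigma_t)}{\rho_k(t)}\le e^{\varepsilon}\qquad\text{for all }1\le k\le d\text{ and all }1\le t\le\infty .
$$

The proof occupies Appendices B.2–B.4. For Gaussian fitting, $\varepsilon=O(n^{-1/4}\log^{5/2}n)$ in every ambient dimension. The error is relative, so the theorem covers spikes, gaps and arbitrarily small eigenvalues.

## 3 Collapse in the Worst Direction?

*How much variance can be lost in a direction chosen after the run?* For real $v$ and $j\ge2$, put

$$
\varphi_j(v)=\frac{j-v+\sqrt{(j-v)^2+4(j-1)v}}{2j},\qquad
\Psi_t(v)=\prod_{j=2}^t\varphi_j(v),\qquad
\Lambda_{t,\gamma}(v)=\Big(1-\frac\gamma v\Big)\Psi_t(v).
$$

**Theorem 3.** *Assume the hypotheses of Theorem 2, and let $D=d+1$.*

*(a) With probability at least $1-n^{-5}$, for all $t\le\infty$, $v>D/n$ and $v'<0$,*

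$$
e^{-\varepsilon}\Lambda_{t,D/n}(v)\,\Sigma_1\preceq\Sigma_t\preceq e^{\varepsilon}\Lambda_{t,D/n}(v')\,\Sigma_1 .
$$

*In particular, $\tfrac18e^{-\varepsilon}\Sigma_1\preceq\Sigma_t\preceq6e^{\varepsilon}\Sigma_1$ at every iteration.*

*(b) Let $n\to\infty$, $d/n\to\gamma\in(0,1]$ and $\varepsilon\to0$. Fix $2\le t\le\infty$. The spectral distribution of $\Sigma_1^{-1/2}\Sigma_t\Sigma_1^{-1/2}$ converges weakly in probability to the unique law $\nu$ on $[1/8,6]$ such that*

$$
\gamma\int\frac{\lambda\,\nu(d\lambda)}{\lambda-\Lambda_{t,\gamma}(v)}=v\qquad(0<v<\gamma).
$$

*The smallest and largest eigenvalues converge in probability to $\sup_{v>\gamma}\Lambda_{t,\gamma}(v)$ and $\inf_{v<0}\Lambda_{t,\gamma}(v)$, respectively.*

Thus the first display in (a) is asymptotically sharp. The proof is in Appendix C.2.

## 4 Fixed Dimension vs Proportional Dimension in Test Loss

In regular models of fixed dimension, accumulation multiplies the asymptotic excess risk by at most $\pi^2/6$ (Dey and Donoho, 2024). *Does this constant survive in high dimensions?*

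**Theorem 4.** *Let the real data be i.i.d. $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Let the generator be moment-matching and satisfy (2). Suppose $n\to\infty$, $d/n\to\gamma\in(0,1)$ and $\varepsilon\to0$. Then, in probability and uniformly in $1\le t\le\infty$,*

$$
\frac2d\,\mathrm{KL}\big(\mathcal N(\mu_0,\Sigma_0)\,\|\,\mathcal N(\mu_t,\Sigma_t)\big)\to
\ell_t(\gamma):=\frac1{(1-\gamma)\Psi_t(\gamma)}-1+\frac1\gamma\int_0^\gamma\log\big((1-v)\Psi_t(v)\big)\,dv .
$$

*For every $\gamma\in(0,1)$,*

$$
\frac{\pi^2}6<\frac{\ell_\infty(\gamma)}{\ell_1(\gamma)}<2 .
$$

*The ratio tends to $\pi^2/6$ as $\gamma\to0$, and to $1/\Psi_\infty(1)\approx1.76$ as $\gamma\to1$.*

The divergence above is the excess negative log-likelihood on real test data. The proof is in Appendix C.3.

## 5 Discussion

For light-tailed generators, the real data determine the spectrum of every later model up to a vanishing relative error. When $d$ is proportional to $n$, that spectrum changes by a constant factor, although the correction in (1) is only $O(1/n)$. Nevertheless, no direction collapses.

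We do not claim that the factor $d^{1/4}$ or the logarithms in Theorem 2 are optimal. Our results concern the accumulate workflow with equal batch sizes, and do not cover subsampling.

## Impact Statement

These guarantees concern means and covariances. They do not show that rare modes or higher-order structure survive in a deployed model.

## References

- O. Arizmendi, K. Fujie, D. Perales, Y. Ueda (2024). S-transform in finite free probability.
- Z. Bai, J. Silverstein (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.
- D. Barzilai, O. Shamir (2025). When models don't collapse. arXiv:2505.19046.
- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- J. Darroch (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.
- A. Dey, D. Donoho (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812.
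- S. Garelli, F. Leisen, L. Pratelli, P. Rigo (2024). Asymptotics of predictive distributions driven by sample means and variances. arXiv:2403.16828.
- M. Gerstgrasser et al. (2024). Is model collapse inevitable? arXiv:2404.01413.
- J. Kazdan et al. (2024). Collapse or thrive? arXiv:2410.16713.
- A. Marcus, D. Spielman, N. Srivastava (2014). Ramanujan graphs and the solution of the Kadison–Singer problem. arXiv:1408.4421.
- A. Marcus, D. Spielman, N. Srivastava (2015a). Interlacing families II. *Ann. of Math.* 182.
- A. Marcus, D. Spielman, N. Srivastava (2015b). Finite free convolutions of polynomials. arXiv:1504.00350v1.
- J. Ott (2026). Context collapse: in-context learning and model collapse. arXiv:2601.00923.
- X. Qiao et al. (2026). When sample selection bias precipitates model collapse. arXiv:2606.13732.
- E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
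- I. Shumailov et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- J. Silverstein (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.
- R. Turgeman, T. Tirer (2026). Model collapse is avoidable even as real data vanishes. arXiv:2611.00259.

## A Related Work

**Gaussian accumulation.** Qiao et al. (2026) derive the sine formula for $\mathbb E\Sigma_t$, which is the Gaussian case $k=1$ of Theorem 1. Garelli et al. (2024) prove convergence to a nonsingular covariance when one datum is added per iteration. Ott (2026) studies non-collapse for cumulative Gaussian fitting.

Turgeman and Tirer (2026) characterize consistency when fresh real data arrive. Without fresh data, they bound $\mathbb E\|\Sigma_t-\Sigma_0\|_F$ by $O(\operatorname{tr}\Sigma_0/\sqrt n)$. For $\Sigma_0=I$, this does not control the smallest eigenvalue once $d\gg\sqrt n$.

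**General parametric models.** Dey and Donoho (2024) fix the dimension and the number of iterations. Barzilai and Shamir (2025) need $n$ to grow polylogarithmically with the number of iterations, with model-dependent constants.

**Methods.** Conditional expected characteristic polynomials, the operator $1+\partial$ and their real-rootedness come from Marcus et al. (2014, 2015a). For independent vectors, they compare an eigenvalue with the corresponding root with positive probability. We need a two-sided, high-probability comparison for an infinite adaptive sequence. Lemmas 7 and 8 supply it.

Expanding a rank-one update inside a contour integral is standard (Bai and Silverstein, 2004). The barrier method is due to Batson et al. (2012). The link between coefficient ratios and limiting root distributions is developed by Arizmendi et al. (2024).

## B Iterative Moment Fitting: Mathematical Results and Proofs

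Throughout, $C$ and $c$ denote positive absolute constants.

### B.1 Setup

Fix $L>0$ and put $D=d+1$. Augment each datum to $Y=(L,X)\in\mathbb R^D$. The average of $YY^\top$ over the first $nt$ data is

$$
S_t=\begin{pmatrix}L^2&L\mu_t^\top\\ L\mu_t&\Sigma_t+\mu_t\mu_t^\top\end{pmatrix}.
$$

During iteration $t$, moment matching gives $\mathbb E[YY^\top\mid\text{past}]=S_{t-1}$. Thus $S_t$ is a positive semidefinite martingale, and it converges almost surely.

In the setting of Theorem 2, $S_{t-1}^{-1/2}Y$ is the image of the vector in (2) under an orthogonal map determined by the past. So it also satisfies (2). For the same reason, (2) is invariant under invertible affine maps of the data.

Define

$$
a_m(t)=(nt)^{-m}(1+\partial_\sigma)^n\sigma^m\big|_{\sigma=n(t-1)} .
$$

Let $\mathcal T_t$ act on polynomials by multiplying the coefficient of $x^{D-m}$ by $a_m(t)$. Then

$$
\mathcal T_t\det(A-x)=(1+\partial_\sigma)^n\det\Big(\frac{\sigma A}{nt}-x\Big)\Big|_{\sigma=n(t-1)}.\tag{3}
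$$

**Lemma 5.** *Given the first $t-1$ iterations, the expectation of $\det(S_t-x)$ is $\mathcal T_t\det(S_{t-1}-x)$. For $m\le n$,*

$$
a_m(t)=\prod_{i=1}^m\frac{t-1+y_{m,i}}t,\qquad \prod_{j=2}^ta_m(j)=c_m(t)\to c_m(\infty).
$$

*Proof.* If $\mathbb EYY^\top=S$, then for every square matrix $A$,

$$
\mathbb E\det(A+YY^\top)=\det A+\operatorname{tr}(S\operatorname{adj}A)=(1+\partial_s)\det(A+sS)|_{s=0}.
$$

Apply this to the $n$ new data, last to first, and use (3).

The explicit Laguerre expansion gives

$$(1+\partial_\sigma)^n\sigma^m=m!\,L_m^{(n-m)}(-\sigma)=\prod_i(\sigma+ny_{m,i}).$$

This proves both product formulas. Comparing coefficients of $\sigma^{m-1}$ gives $\sum_iy_{m,i}=m$. The limit then follows from $\Gamma(t+y)/t!\sim t^{y-1}$. ∎

*Proof of Theorem 1.* The projected data $AX$ are moment-matching in $\mathbb R^k$. With $L=1$, their augmented matrix has determinant $\det(A\Sigma_tA^\top)$. Apply Lemma 5 at $x=0$ to iterations $t,t-1,\dots,1$, with $S_0$ the population matrix. The determinants are nonnegative, so iterating the expectations is legitimate. The statement about $\mu_t$ follows from $\mathbb ES_t=S_0$. ∎

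### B.2 Revealing One Datum

Fix the real data and a finite horizon $T$. We reveal the synthetic data one at a time and follow the conditional expectation of $\det(S_T-x)$.

During iteration $t\in[2,T]$, put $S=S_{t-1}$ and $N=n(t-1)$. For symmetric $A$ and $r\ge0$, define

$$
P_r(A)=\mathcal T_T\cdots\mathcal T_{t+1}\Big[(1+\partial_s)^r\det\Big(\frac{A+sS}{nt}-x\Big)\Big|_{s=0}\Big].
$$

Let $M\succeq NS$ be the sum of all revealed $YY^\top$, real data included. Suppose $r\in[1,n]$ data of this iteration remain. Revealing the next datum $Y$ changes

$$
P=P_r(M)\quad\text{into}\quad P^+=P_{r-1}(M+YY^\top).
$$

By (3), these definitions agree at the boundaries between iterations. The sequence ends at $\det(S_T-x)$ and starts at

$$
\widetilde R_T(x)=\sum_{m=0}^D(-x)^{D-m}c_m(T)e_m(S_1).
$$

**Lemma 6.** *For $A\succ0$, the polynomial $P_r(A)$ has positive roots. Its gradient in $A$ satisfies*

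$$
\frac{\nabla P_r(A)}{P_r(A)}=\sum_\nu\frac{G_\nu}{\nu-x},\qquad G_\nu\succeq0,\qquad\sum_\nu\frac{G_\nu}{\nu}\preceq A^{-1},
$$

*where $\nu$ ranges over its distinct roots.*

*Proof.* We first show that $P_r(A)$ is real-rooted for every symmetric $A$.

Fix $x$ with $\operatorname{Im}x<0$. As a polynomial in $s$, the determinant has no zero with $\operatorname{Im}s\ge0$, because the matrix then has positive definite imaginary part. If a polynomial $f$ has no such zero, then $f'/f$ is zero or has negative imaginary part on that half-plane. So $f+f'$ has no such zero either. Hence the bracketed polynomial, which has real coefficients, is real-rooted.

Next, each $\mathcal T_j$ with $j\ge2$ preserves real-rootedness. Write a real-rooted polynomial with leading term $(-x)^D$ as $\det(A'-x)$, with $A'$ real diagonal, and fix a nonreal $x$. The zeros in $\sigma$ of $\det(\sigma A'/(nj)-x)$ lie on the line $\mathbb Rx$. Let $\mathbb H$ be the open half-plane bounded by that line and containing $1$. If $f$ has no zero in $\mathbb H$, then for $\sigma\in\mathbb H$ the sum $f'/f=\sum_i(\sigma-\sigma_i)^{-1}$ is zero or lies in the complex conjugate of $\mathbb H$. It is therefore not $-1$, and $f+f'$ has no zero in $\mathbb H$. Since $n(j-1)\in\mathbb H$, (3) proves the claim.

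Now let $A\succ0$. The bracket equals $\mathbb E\det((A+\Xi)/(nt)-x)$, where $\Xi\succeq0$ is Wishart with $r$ degrees of freedom and scale $S$. The coefficients of $P_r(A)$ therefore alternate strictly, so its roots are positive.

For a real vector $q\ne0$, set $g=q^\top\nabla P_r(A)q/P_r(A)$. Then $g(\infty)=0$ and

$$
0<g(0)=\frac{\mathbb E[\det(A+\Xi)\,q^\top(A+\Xi)^{-1}q]}{\mathbb E\det(A+\Xi)}\le q^\top A^{-1}q .
$$

For every real $y$, the polynomial $P_r(A+yqq^\top)=P_r(A)(1+yg)$ is real-rooted. So $g$ takes no nonzero real value in the upper half-plane. By the open mapping theorem, it takes no real value there. Thus $\operatorname{Im}g$ has constant sign there, which forces the poles of $g$ to be simple with residues of one sign. Since $g(0)>0$, we get $g=\sum_\nu g_\nu/(\nu-x)$ with $g_\nu\ge0$. Polarize in $q$. ∎

**Lemma 7.** *Let $\lambda_1\ge\dots\ge\lambda_D$ be the roots of $P$. Then*

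$$
\frac{P^+}{P}=1+\sum_{i=1}^D\zeta_i\frac{\lambda_i}{\lambda_i-x},\tag{4}
$$

*where the $\zeta_i$ are real with conditional mean zero. There are $\kappa_i\ge0$, determined by the past, such that*

$$
\kappa_i\le\frac1r,\qquad\sum_i\kappa_i\le\frac DN,\qquad
\Big\|\sum_ia_i\zeta_i\Big\|_p\le K\Big(\frac1N\sum_ia_i^2\kappa_i\Big)^{1/2}\tag{5}
$$

*for every $a\in\mathbb R^D$. Here the $L^p$ norm is conditional on the past.*

*Proof.* **The representation.** Apply Lemma 6 to $Q=P_{r-1}(M)$. Enumerate the distinct roots $\nu_j$ with $G_{\nu_j}\neq0$. Put $B_j=S^{1/2}G_{\nu_j}S^{1/2}$, $b_j=(\operatorname{tr}B_j)^{1/2}$ and $z=S^{-1/2}Y$. Then

$$
\frac{P^+}Q=1+\sum_j\frac{z^\top B_jz}{\nu_j-x},\qquad
h:=\frac PQ=1+\sum_j\frac{b_j^2}{\nu_j-x},\qquad
\sum_j\frac{B_j}{\nu_j}\preceq\frac IN .
$$

Let $H=\operatorname{diag}(\nu_j)+bb^\top$. Its characteristic polynomial $h\prod_j(\nu_j-x)$ divides $P$. For each distinct root $\lambda$ of $P$, let $\Pi_\lambda$ be the spectral projector of $H$ at $\lambda$, possibly zero. Set

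$$
\chi_j=\frac{z^\top B_jz-b_j^2}{b_j},\qquad
\zeta_\lambda=\frac{\chi^\top\Pi_\lambda b}\lambda,\qquad
\kappa_\lambda=\frac{|\Pi_\lambda b|^2}\lambda .
$$

The Sherman–Morrison formula gives $(H-x)^{-1}b=h^{-1}(\operatorname{diag}(\nu_j)-x)^{-1}b$. Hence

$$
\frac{P^+}P-1=\sum_\lambda\frac{\zeta_\lambda\lambda}{\lambda-x},\qquad
1-\frac QP=\sum_\lambda\frac{\kappa_\lambda\lambda}{\lambda-x}.
$$

**Bounds on $\kappa$.** At $x=0$, the second identity gives $\sum\kappa_\lambda=1-1/h(0)\le h(0)-1\le D/N$.

The polynomial $P$ is homogeneous of degree $D$ in $(M,S,x)$. Scaling $S$ by $\tau$ amounts to replacing $1+\partial_s$ by $1+\tau\partial_s$. Euler's identity therefore reads

$$
DP-x\,\partial_xP=\operatorname{tr}(M\nabla P_r(M))+r(P-Q).
$$

Divide by $P$. The left side becomes $\sum_\lambda m_\lambda\lambda/(\lambda-x)$, where $m_\lambda$ is the multiplicity. By Lemma 6, the first term on the right has a nonnegative coefficient at each $(\lambda-x)^{-1}$. Thus $r\kappa_\lambda\le m_\lambda$.

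**The moment bound.** Put $q=\sum_\lambda a_\lambda\Pi_\lambda b/\lambda$. Then $\sum a_\lambda\zeta_\lambda=\chi^\top q=z^\top Bz-\operatorname{tr}B$, where $B=\sum_j\alpha_jB_j/\nu_j$ and $\alpha_j=q_j\nu_j/b_j$. Since $\operatorname{tr}(B_iB_j)\ge0$ and $2\alpha_i\alpha_j\le\alpha_i^2+\alpha_j^2$,

$$
\|B\|_F^2\le\sum_j\alpha_j^2\operatorname{tr}\Big(\frac{B_j}{\nu_j}\sum_i\frac{B_i}{\nu_i}\Big)
\le\frac1N\sum_j\nu_jq_j^2\le\frac{q^\top Hq}N=\frac1N\sum_\lambda a_\lambda^2\kappa_\lambda .
$$

Now apply (2). Finally, split $\zeta_\lambda$ and $\kappa_\lambda$ equally among the $m_\lambda$ copies of $\lambda$. Jensen's inequality preserves the moment bound. ∎

### B.3 Counting Roots Smoothly

Let $f(s)=(1+e^{-s})^{-1}$. On the real line, $|f''|\le f'$ and $f'(s)\ge e^{-|s|}/4$. For $u\in\mathbb R$ and $0<\eta\le1$, give a root $\lambda_i$ the coordinate $s_i=(\log\lambda_i-u)/\eta$.

The next lemma is deterministic. Its error term counts only the roots near $e^u$.

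**Lemma 8.** *Let $P$ and $P^+$ have $D$ positive roots each and satisfy (4). Suppose $|\zeta_i|\le\beta$ for all $i$, and $|\sum_{i\in I}\zeta_i|\le\alpha\le c\eta$ for every interval $I$ of indices, where $c$ is sufficiently small. Then for $g\in\{f,f'\}$,*

$$
\Big|\sum_ig(s_i^+)-\sum_ig(s_i)-\frac1\eta\sum_ig'(s_i)\zeta_i\Big|\le\frac{C\alpha\beta}{\eta^2}\sum_if'(s_i).
$$

*Proof.* Substitute $x=e^{u+\eta w}$ and work in the strip $|\operatorname{Im}w|\le1$. There $g$ is holomorphic and $|g'(w)|\le Ce^{-|\operatorname{Re}w|}$. Also $\lambda_i/(\lambda_i-x)=\phi(w-s_i)$, where

$$
\phi(w)=\frac1{1-e^{\eta w}}=\frac12-\frac12\coth\frac{\eta w}2 .
$$

The only pole of $\phi$ in the strip is $0$, with residue $-1/\eta$. In the strip $|\sinh(\eta w/2)|\ge\eta|w|/4$, so

$$
|\phi(w)|\le\frac C\eta,\qquad|\phi'(w)|\le\frac C{\eta|w|^2}\qquad(|w|\ge1).\tag{6}
$$

We remove the roots one at a time, in the order $|s_{(1)}|\le\dots\le|s_{(D)}|$. Break ties so that the remaining indices with $s_i\ge0$ always form an interval, and likewise those with $s_i<0$. Put

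$$
\xi_m(w)=\sum_{i\ge m}\zeta_{(i)}\phi(w-s_{(i)}),\qquad \xi_{D+1}=0.
$$

Let $U_m\subset\mathbb C$ be the open $1$-neighborhood of $\{s\in\mathbb R:|s_{(m)}|\le|s|\le|s_{(D)}|\}$. Summation by parts over the two index intervals, with (6), gives

$$
|\xi_m|\le C\alpha/\eta\le1/2\quad\text{on the strip outside }U_m .
$$

Since $P^+/P=1+\xi_1$, every $s_i^+$ lies in $U_1$. The argument principle and integration by parts give

$$
\sum_ig(s_i^+)-\sum_ig(s_i)=-\frac1{2\pi\mathrm i}\oint_{\partial U_1}g'\log(1+\xi_1)\,dw .
$$

Write $\log(1+\xi)=\xi+\omega(\xi)$. By residues, the term $\xi_1$ contributes $\eta^{-1}\sum_ig'(s_i)\zeta_i$.

For the remainder, let $J_m=\oint_{\partial U_m}g'\omega(\xi_m)\,dw$ and $J_{D+1}=0$. For $m<D$, the function $\omega(\xi_{m+1})$ is holomorphic near $\overline{U_m}\setminus U_{m+1}$. So $J_{m+1}$ may be computed on $\partial U_m$. On that contour,

$$
|\omega(\xi_m)-\omega(\xi_{m+1})|\le2\max(|\xi_m|,|\xi_{m+1}|)\,|\xi_m-\xi_{m+1}|\le C\alpha\beta/\eta^2 .
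$$

Moreover $\oint_{\partial U_m}|g'|\,|dw|\le Ce^{-|s_{(m)}|}$. Thus $|J_m-J_{m+1}|\le C\alpha\beta\eta^{-2}f'(s_{(m)})$. Sum over $m$. ∎

### B.4 Locating Every Eigenvalue

For a large absolute constant $A_0$, put

$$
\theta=\sqrt D/n,\qquad\eta=A_0K\sqrt{p\theta},\qquad\delta=2\eta(1+\log2D).
$$

Choose $C_0$ so that $7\delta\le\varepsilon$. Then $\eta\le1$, $K^2\le n$ and $\delta\ge1/n$. Let $\tilde\rho_k(T)$ be the decreasingly ordered roots of $\widetilde R_T$.

**Lemma 9.** *For each finite $T$, with probability at least $1-4n^{-21}$,*

$$|\log\lambda_k(S_T)-\log\tilde\rho_k(T)|\le\delta\quad\text{for all }k\le D.$$

*Proof.* **The remainders.** At the step with parameters $(t,r)$, set

$$
\alpha=eKt^{1/8}\sqrt D/N,\qquad\beta=eKt^{1/8}/\sqrt{rN}.
$$

Then $\alpha\le CK\theta\le c\eta$ if $A_0$ is large. By (5), Markov's inequality and $p\ge16$, each of the at most $2n^2$ conditions on $\zeta$ in Lemma 8 fails with probability at most $e^{-p}t^{-2}$. They therefore hold at all steps, except with probability $2n^3e^{-p}$.

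By (5), $\max_i\kappa_i\le\sqrt{D/(rN)}$. Using $\sum_{r\le n}r^{-1/2}\le2\sqrt n$ and $\sum_{t\ge2}t^{1/4}(t-1)^{-3/2}<\infty$, we obtain

$$
\sum_{\text{steps}}\alpha\beta\le CK^2\theta,\qquad\sum_{\text{steps}}\frac1N\sqrt{\frac D{rN}}\le C\theta.\tag{7}
$$

**The martingales.** Fix $k$. Follow $F=\sum_if(s_i)$ and $W=\sum_if'(s_i)$ along the sequence of polynomials. Choose $u$ so that initially $F_0=k-\frac12$. Stop when $W$ first exceeds $2W_0$.

For $g\in\{f,f'\}$, the stopped sum of the terms $\eta^{-1}\sum_ig'(s_i)\zeta_i$ is a martingale. Before stopping, $\sum_ig'(s_i)^2\le4W_0^2$. Martingale differences satisfy $\|\sum\Delta_j\|_p^2\le(p-1)\sum\|\Delta_j\|_p^2$ (Rio, 2009). With Doob's inequality, (5) and (7), this bounds the $L^p$ norm of the martingale's maximum modulus by

$$
CK\sqrt{p\theta}\,W_0/\eta=CW_0/A_0 .
$$

So the maximum modulus is at most $eCW_0/A_0$, except with probability $e^{-p}$.

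By Lemma 8 and (7), the remainders up to the stopping time total at most $CW_0/A_0^2$. For large $A_0$, neither $F$ nor $W$ moves by more than $W_0/4$. In particular, the process never stops. Over all $k$ and both $g$, the total failure probability is at most $(2n^3+2D)e^{-p}\le4n^{-21}$.

**From counts to roots.** Since $|f''|\le f'$, both $f(s+1)-f(s)$ and $f(s)-f(s-1)$ are at least $f'(s)/2$. At every step $W/2\ge3W_0/8\ge|F-F_0|$. Therefore

$$
\sum_if(s_i-1)\le k-\tfrac12\le\sum_if(s_i+1).
$$

The left inequality gives $f(s_k-1)\le1-1/(2k)$. The right one gives $f(s_k+1)\ge1/(2D)$. Hence $|s_k|\le1+\log2D$. Apply this to the first and the last polynomial. ∎

**Corollary 10.** *With probability at least $1-n^{-5}$, we have $|\log\lambda_k(S_t)-\log\tilde\rho_k(t)|\le\varepsilon$ for all $k\le D$ and $t\le\infty$.*

*Proof.* Let $T=n^{12}$. The conclusion of Lemma 9 holds for all horizons up to $T$, except with probability $4n^{-9}$.

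For $t\ge T$, consider the martingale $H_t=S_T^{-1/2}S_tS_T^{-1/2}$. Applying (2) to each entry gives

$$
\mathbb E\big[\|H_t-H_{t-1}\|_F^2\mid\text{past}\big]\le\frac{K^2(\operatorname{tr}H_{t-1})^2}{nt^2}.
$$

Stop when $\|H_t-I\|_F$ first exceeds $1/n$. By Chebyshev's inequality, this happens with probability at most $n^2\cdot4K^2D^2/(nT)\le4n^{-8}$. Otherwise,

$$
|\log\lambda_k(S_t)-\log\lambda_k(S_T)|\le2/n\le2\delta\qquad\text{for all }t\ge T\text{ and all }k.\tag{8}
$$

For each fixed $t>T$, the event (8) intersects the two events of Lemma 9 at horizons $t$ and $T$. Hence the deterministic roots satisfy $|\log\tilde\rho_k(t)-\log\tilde\rho_k(T)|\le4\delta$.

On (8) and the event at horizon $T$, the error is consequently at most $7\delta$ for every $t>T$. The case $t=\infty$ follows by continuity. Finally, $4n^{-9}+4n^{-8}\le n^{-5}$. ∎

*Proof of Theorem 2.* None of these bounds depends on $L$. As $L\to\infty$, we have $L^{-2}e_{k+1}(S_t)\to e_k(\Sigma_t)$. Thus, coefficientwise,

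$$
L^{-2}\det(S_t-x)\to\det(\Sigma_t-x),\qquad L^{-2}\widetilde R_t\to R_t .
$$

In each case the largest root tends to infinity, and the other $d$ roots converge to those of the limit. The roots of $R_t$ are therefore nonnegative, and they are positive because $R_t(0)>0$.

With probability at least $1-n^{-5}$, the event of Corollary 10 occurs for infinitely many integers $L$. Pass to the limit along those integers. ∎

## C Extreme Directions and Test Loss: Mathematical Results and Proofs

### C.1 Setup

The number $\varrho=j\varphi_j(v)$ is the larger root of

$$
(\varrho-j+1)(\varrho+v)=\varrho.\tag{9}
$$

For every real $v$, it satisfies $\varrho>j-1$, and hence $\varrho+v>0$. On bounded complex sets, $\varphi_j=1+O(j^{-2})$ for large $j$. So $\Psi_t$ is real-analytic on $\mathbb R$, also for $t=\infty$. Put $\tau=\pi^2/6-1$.

**Lemma 11.** *For $v\ge0$, we have $\Psi_t(v)\ge e^{-\tau v}$. For $0\le v\le1$,*

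$$
1+\tau v\le1/\Psi_\infty(v)\le1+\tau v+(0.84-\tau)v^2 .
$$

*Proof.* Let $a=1/j\le1/2$ and $w_j=1/\varphi_j(v)-1\ge0$. Equation (9) becomes

$$
w_j=av\big(a-(1-2a)w_j-(1-a)w_j^2\big).
$$

So $w_j\le v/j^2$. This gives the first claim. It also gives the upper bound, because $\prod_{j\ge2}(1+j^{-2})=\sinh\pi/(2\pi)<1.84$.

For $v\le1$, substituting back gives $w_j\ge a^2v(1-a(1-a)^2v)\ge a^2v(1-4v/27)$. Since $\sum_{2\le i<j}(ij)^{-2}>0.166$,

$$
\prod_j(1+w_j)\ge1+\tau v-\tfrac4{27}\tau v^2+0.166\big(\tfrac{23}{27}\big)^2v^2\ge1+\tau v.\qquad∎
$$

**Lemma 12.** *As $n\to\infty$, $c_{m+1}(t)/c_m(t)-\Psi_t(m/n)\to0$ uniformly in $0\le m<n$ and $t\le\infty$.*

*Proof.* Fix $j\ge2$. The exponential generating function of $j^ma_m(j)$ is $e^{(j-1)w}(1+w/n)^n$. Differentiating it shows that $\varrho_m=ja_{m+1}(j)/a_m(j)$ satisfies

$$
\varrho_0=j,\qquad\varrho_m=j-v+\frac{(j-1)v}{\varrho_{m-1}},\qquad v=\frac mn .
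$$

For $v\in[0,1]$, this map sends $[j-1/j,j]$ into itself with Lipschitz constant at most $1/2$. By (9), its fixed point is $j\varphi_j(v)$, which is Lipschitz in $v$. Hence $\varrho_m/j-\varphi_j(m/n)=O_j(1/n)$ uniformly in $m$. Both terms lie in $[1-j^{-2},1]$, so the tails of the products over $j$ are uniformly close to $1$. ∎

### C.2 Extreme Directions

We use two known results on polynomials of degree $D$.

**Barrier lemma** (Marcus et al., 2014, Lemma 3.8, and 2015a, Section 5, after reflecting the variable). Let $g$ be real-rooted, and let $\psi>-1$ be nonzero. Suppose $\sigma$ lies above all roots if $\psi>0$, and below all roots if $\psi<0$. Suppose also that $g'(\sigma)/g(\sigma)$ lies between $0$ and $\psi$. Then both conditions hold for $g+g'$ at $\sigma-1/(1+\psi)$.

**Convolution inequality** (Marcus et al., 2015b, Theorems 1.6 and 1.9). For $P,Q$ with positive roots, define $P\boxtimes Q$ by $e_m(P\boxtimes Q)=e_m(P)e_m(Q)/\binom Dm$, where $e_m$ refers to the roots. It has positive roots.

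For $v<0$ or $v>D/n$, put $x_0=1-D/(nv)$. Let $x_v(P)$ solve $\sum_i\lambda_i/(\lambda_i-x)=nv$, taking the solution above all roots if $v<0$ and below all roots if $v>D/n$. Then, for $v<0$,

$$
\frac{x_v(P\boxtimes Q)}{x_0}\le\frac{x_v(P)}{x_0}\cdot\frac{x_v(Q)}{x_0}.
$$

Taking reciprocals of the roots commutes with $\boxtimes$. It replaces $v$ by $D/n-v$ and inverts $x_v/x_0$. So the reverse inequality holds for $v>D/n$.

*Proof of Theorem 3(a).* By affine invariance, take $\mu_1=0$, $\Sigma_1=I$ and $L=1$. Then $S_1=I$, and $\widetilde R_t$ is the $\boxtimes$-product of the polynomials

$$
Q_j=\mathcal T_j(1-x)^D=(nj)^{-D}g\big(n(j-1)-njx\big),\qquad2\le j\le t,
$$

where $g=(1+\partial_\sigma)^n\sigma^D$.

Let $\varrho=j\varphi_j(v)$ and $\psi=v/\varrho>-1$. Apply the barrier lemma $n$ times, starting from $\sigma^D$ at $\sigma=D/\psi$. By (9), the final point is

$$
\frac D\psi-\frac n{1+\psi}=n(j-1)-n\varrho x_0 .
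$$

It corresponds to $x=\varphi_j(v)x_0$. This $x$ therefore lies below the roots of $Q_j$ if $v>D/n$, and above them if $v<0$. At this point,

$$\sum_i\frac{\lambda_i}{\lambda_i-x}=D+n\varrho x_0\frac{g'}g$$

lies between $D$ and $nv$. So $x_v(Q_j)/x_0\ge\varphi_j(v)$ for $v>D/n$, with the reverse inequality for $v<0$.

The convolution inequality now places all roots of $\widetilde R_t$ in $[\Lambda_{t,D/n}(v),\Lambda_{t,D/n}(v')]$. This extends to $t=\infty$ by continuity. The matrix $\Sigma_t^{-1}$ is a principal submatrix of $S_t^{-1}$, so the eigenvalues of $\Sigma_t$ interlace those of $S_t$. Corollary 10 gives the stated bounds.

For the numerical constants, take $v=2$ and $v'=-1$, and recall that $D\le n$. Lemma 11 gives $\Lambda_{t,D/n}(2)\ge e^{-2\tau}/2>1/8$. Also $\varphi_j(-1)\le1+1/(j(j-1))$, so $\Lambda_{t,D/n}(-1)\le2e<6$. ∎

*Proof of Theorem 3(b).* Keep the same normalization and write $\Lambda=\Lambda_{t,\gamma}$. Let $\nu$ be a subsequential limit of the root distributions of $\widetilde R_t$. It is supported in $[1/8,6]$. Put

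$$V(x)=\gamma\int\frac{\lambda}{\lambda-x}\,\nu(d\lambda).$$

The roots $\tilde\rho_i$ have elementary symmetric polynomials $e_m=\binom Dmc_m(t)$. For $y>0$, consider independent Bernoulli variables with means $\tilde\rho_i/(\tilde\rho_i+y)$. Their sum equals $m$ with probability proportional to $e_my^{-m}$. If $y=e_{m+1}/e_m$, then $m$ is a mode, by Newton's inequalities. A mode of such a sum is within $1$ of its mean (Darroch, 1964).

Let $m/n\to v\in(0,\gamma)$. Lemma 12 gives $y\to-\Lambda(v)$, so $V(\Lambda(v))=v$. Since $\Lambda$ maps $(0,\gamma)$ onto $(-\infty,0)$, this determines $V$ on the negative axis, and hence determines $\nu$. Corollary 10 and interlacing give the weak convergence.

We also have $\Lambda(V(x))=x$ for $x<0$. Let $[\lambda_-,\lambda_+]$ be the convex hull of the support of $\nu$. Analytic continuation through $0$ extends this identity to $0<x<\lambda_-$, where $V>\gamma$. Meromorphic continuation through $\infty$ extends it to $x>\lambda_+$, where $V<0$. Therefore

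$$
\lambda_-\le\sup_{v>\gamma}\Lambda(v),\qquad\lambda_+\ge\inf_{v<0}\Lambda(v).
$$

By weak convergence, the smallest eigenvalue is at most $\lambda_-+o_{\mathbb P}(1)$, and the largest is at least $\lambda_+-o_{\mathbb P}(1)$. Part (a) gives the matching bounds. ∎

### C.3 Test Loss

*Proof of Theorem 4.* By affine invariance, take $\mu_0=0$ and $\Sigma_0=I$. Twice the divergence is

$$
\operatorname{tr}\Sigma_t^{-1}-d+\log\det\Sigma_t+\mu_t^\top\Sigma_t^{-1}\mu_t .
$$

We have $\lambda_d(\Sigma_1)\to(1-\sqrt\gamma)^2$ (Silverstein, 1985). Together with the Marchenko–Pastur law, this gives

$$
\frac1d\operatorname{tr}\Sigma_1^{-1}\to\frac1{1-\gamma},\qquad\frac1d\log\det\Sigma_1\to\frac1\gamma\int_0^\gamma\log(1-v)\,dv
$$

in probability. The last two coefficients of $R_t$ give

$$
\sum_k\frac1{\rho_k(t)}=\frac{c_d(t)}{c_{d+1}(t)}\operatorname{tr}\Sigma_1^{-1},\qquad\prod_k\rho_k(t)=c_{d+1}(t)\det\Sigma_1 .
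$$

Apply Theorem 2 conditionally on the real data. Then use Lemma 12, writing $\log c_{d+1}=\sum_{m=0}^d\log(c_{m+1}/c_m)$ as a Riemann sum. The first three terms of the divergence, divided by $d$, converge to $\ell_t(\gamma)$ uniformly in $t$.

For the last term, Theorem 1 gives $\mathbb E|\mu_t|^2=d\big(1-\prod_{j\le t}(1-\frac1{nj^2})\big)\le\pi^2d/(6n)$. By Doob's inequality, $\sup_t|\mu_t|=O_{\mathbb P}(1)$. Theorem 3(a) gives $\sup_t\|\Sigma_t^{-1}\|=O_{\mathbb P}(1)$. So this term vanishes after division by $d$.

It remains to bound the ratio. We have

$$
\ell_1=\sum_{m\ge1}\Big(1-\frac1{m(m+1)}\Big)\gamma^m,\qquad
\ell_\infty-\ell_1=\frac{1/\Psi_\infty(\gamma)-1}{1-\gamma}+\frac1\gamma\int_0^\gamma\log\Psi_\infty(v)\,dv .
$$

By Lemma 11,

$$
\ell_\infty-\ell_1\ge\tau\Big(\frac\gamma{1-\gamma}-\frac\gamma2\Big)>\tau\ell_1 ,
$$

which is the lower bound $\pi^2/6$.

The same lemma gives $\log\Psi_\infty(v)\le-\log(1+\tau v)\le-0.49v$ on $[0,1]$. Hence

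$$
\ell_\infty-\ell_1\le0.4\gamma+0.84\sum_{m\ge2}\gamma^m<\frac\gamma2+\frac56\gamma^2+\frac{11}{12}\sum_{m\ge3}\gamma^m\le\ell_1 ,
$$

which is the upper bound $2$.

As $\gamma\to0$, Lemma 11 gives $\ell_\infty-\ell_1=\tau\gamma/2+O(\gamma^2)$, while $\ell_1=\gamma/2+O(\gamma^2)$. As $\gamma\to1$, the integrals stay bounded and the pole at $\gamma=1$ dominates. These give the two limits. ∎
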